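\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\SOC}[2]{{\mathcal{L}^{#2}_{#1}}}
\newcommand{\interior}{\mathrm{int}\,}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\K}{\mathcal{K}}
\newcommand{\face}{\mathcal{E}}
\renewcommand{\Re}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\title{Every cone with a self-concordant barrier is a section of a homogeneous cone with the same barrier parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every proper cone $\K\subseteq\Re^n$ is both a section and a projection of a homogeneous cone in a (nonseparable) Hilbert space. Any logarithmically homogeneous self-concordant barrier on $\K$ extends, with exactly the same parameter, to an invariant barrier on such a cone, and strict convexity is preserved. For each real $\nu\geq 2$ there is even a single homogeneous cone whose finite-dimensional sections are precisely the cones that admit a barrier with parameter $\nu$. In particular, every $p$-cone with $1<p<\infty$ is a section of a strictly convex homogeneous cone. Hence the theorem that strictly convex homogeneous cones are Lorentz cones fails in Hilbert space.
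\end{abstract}

\section{Introduction}
We prove that every convex cone with a logarithmically homogeneous self-concordant barrier can be enlarged to a homogeneous cone in a Hilbert space at no cost in the barrier parameter. The original cone is a section and a projection of the new one. The original barrier is the restriction of a barrier that is invariant, up to additive constants, under a transitive group of automorphisms. Moreover, the proper faces of dimension at least two of the new cone are all copies of faces of the original cone. The precise statement is Theorem~\ref{theo:main}.

In finite dimension, homogeneous cones are very special. They come from Vinberg's $T$-algebras \cite{V63}, they are sections of positive semidefinite cones \cite{CH03}, and their optimal barrier parameter is an integer, the rank \cite{GT98}. Ito and Louren\c{c}o \cite{IL17} showed that a strictly convex homogeneous cone in $\Re^n$, $n\geq3$, is a Lorentz cone, so its optimal parameter is $2$. They deduced that the $p$-cones
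\[
\SOC{p}{n}=\{(t,x)\in\Re\times\Re^{n-1}\mid t\geq\norm{x}_p\},\qquad p\neq2,
\]
are not homogeneous. They also suggested that this, more than the failure of self-duality, explains why these cones lack good barriers. It is now known that the optimal parameter of $\SOC{p}{n}$ grows with $n$ \cite{BCLL18}, and the optimal parameter of the related three-dimensional power cone was recently determined in \cite{ZFD26}.

Homogeneity, strict convexity and the barrier parameter do not refer to the dimension, and the Lorentz cone has parameter $2$ in every Hilbert space. So it is natural to ask what homogeneity by itself says about a cone and its barriers. The closest infinite-dimensional results that we know of assume more structure. Chu \cite{Chu17} extended the Koecher--Vinberg theorem to homogeneous \emph{self-dual} cones in Hilbert spaces. Lemmens, Roelands and van Imhoff \cite{LRI17} characterized Lorentz cones among strictly convex cones by the existence of an antihomogeneous order anti-automorphism of the interior.

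Our answer is that homogeneity imposes no restriction at all on the finite-dimensional sections of a cone, or on the barriers they inherit. For instance, the exponential cone and the copositive cones are sections of homogeneous cones. The optimal parameter of a strictly convex homogeneous cone can be arbitrarily large, and it can lie strictly between $2$ and $3$. Read in the other direction, the theorem says that every logarithmically homogeneous self-concordant barrier is the restriction of an invariant one.

The result has two limitations. First, our barriers have Lipschitz second derivatives along lines, so the inequality on the third derivative is understood almost everywhere. Second, the Hilbert spaces are nonseparable in general. In a separable space we obtain only a dense orbit, and we do not know whether a separable Hilbert space contains a proper strictly convex homogeneous cone of dimension at least three that is not a Lorentz cone. This question resembles Mazur's rotation problem.

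The proof rests on a gluing rule, which already has content in finite dimension. Given two cones with barriers $F_1,F_2$ of parameter $\nu$, we identify an interior ray of one with an interior ray of the other and define $F$ by
\[
e^{-F/(\nu-1)}=e^{-F_1/(\nu-1)}+e^{-F_2/(\nu-1)}-t^{\nu/(\nu-1)},
\]
where $t$ is the coordinate along the common ray. We show that $F$ is again a barrier with parameter $\nu$, whereas the usual barrier on the direct product has parameter $2\nu$. Since nothing is lost, the rule can be applied infinitely often. Gluing copies of a cone along a tree makes all its interior points equivalent in a larger cone, and a transfinite iteration gives homogeneity. The scheme of amalgamating and iterating is classical, going back to \cite{HNN49}. A model for the conclusion is Lusky's theorem \cite{L79} that every separable Banach space is contractively complemented in an almost transitive one.

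\section{Preliminaries on convex cones}
Throughout, $V$ is a nonzero real Hilbert space, whose norm matters only up to equivalence. A closed convex cone $\K\subseteq V$ is \emph{proper} if $\interior\K\neq\emptyset$ and there is a continuous linear functional $\eta$ with $\eta(x)\geq\norm{x}$ for all $x\in\K$. In finite dimension this means that $\K$ is pointed and full-dimensional. A proper cone is \emph{homogeneous} if the continuous linear bijections $Q$ with $Q\K=\K$ act transitively on $\interior\K$.

A \emph{face} of $\K$ is a convex subcone $\face$ such that $x,y\in\K$ and $x+y\in\face$ imply $x,y\in\face$. The faces other than $\K$ are called \emph{proper faces}, and they lie in the boundary $\partial\K$. We call $\K$ \emph{strictly convex} if its proper faces have dimension at most one. A \emph{section} of $\K$ is its intersection with a closed subspace that meets $\interior\K$. A \emph{Lorentz cone} is a cone isomorphic to $\{(t,x)\in\Re\times E\mid t\geq\norm{x}\}$ for some Hilbert space $E$.

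\subsection{Self-concordant barriers}
We fix a real number $\nu\geq2$ and put
\[
\theta=\nu-1,\qquad m=\frac{\nu}{\nu-1},\qquad \kappa=\frac{\nu-2}{\sqrt{\nu}}.
\]

\begin{definition}\label{def:barrier}
A \emph{$\nu$-barrier} on a proper cone $\K$ is a continuous function $F:\interior\K\to\Re$ with the following properties.
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item $F(\lambda x)=F(x)-\nu\log\lambda$ for $\lambda>0$, and $F(x_k)\to\infty$ whenever $x_k$ converges to a point of $\partial\K$.\label{B1}
\item For $x\in\interior\K$ and $h\in V$, the function $\varphi(s)=F(x+sh)$ is $C^2$, its second derivative is nonnegative and locally Lipschitz, and $|\varphi'''|\leq2(\varphi'')^{3/2}$ almost everywhere.\label{B2}
\item For each $x$, the quantity $\norm{h}_x^2:=\varphi''(0)$ is a quadratic form in $h$.\label{B3}
\end{enumerate}
We then call $(\K,F)$ a \emph{$\nu$-pair}.
\end{definition}

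For $C^3$ functions this is the definition of Nesterov and Nemirovskii \cite{NN94}. The weaker smoothness, which is in the spirit of \cite{R01}, allows us to take limits. The restriction of a $\nu$-barrier to a section is a $\nu$-barrier.

Since $F$ is convex and continuous, $DF(x)h:=\varphi'(0)$ is a continuous linear functional of $h$, and $DF(x)x=-\nu$. We set $F=+\infty$ outside $\interior\K$, which makes $F$ lower semicontinuous on $V$. We write $\Aut(\K,F)$ for the group of continuous linear bijections $Q$ with $F\circ Q=F$. If this group is transitive on the level set $\{F=0\}$, then $\K$ is homogeneous, because every interior ray meets that set.

We will use the functions
\[
G=e^{-F/\theta},\qquad N(x,h)=G(x)\Big(\norm{h}_x^2-\frac{(DF(x)h)^2}{\nu}\Big),\qquad t_u=-\frac{DF(u)}{\nu}\quad\text{for }F(u)=0.
\]
The function $G$ is continuous on $\K$, vanishes on $\partial\K$ and is homogeneous of degree $m$. Also, $t_u(u)=1$. Logarithmic homogeneity gives, for $e\in V$, $\mu\in\Re$ and small $r$,
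\begin{equation}\label{eq:hom}
F\big(x+r(e+\mu x)\big)=F\Big(x+\frac{r}{1+\mu r}\,e\Big)-\nu\log(1+\mu r).
\end{equation}
If $DF(x)e=0$, it follows that $\norm{e+\mu x}_x^2=\norm{e}_x^2+\nu\mu^2$. Therefore
\begin{equation}\label{eq:N}
N(x,h)=G(x)\min_{\mu\in\Re}\norm{h-\mu x}_x^2.
\end{equation}

The next facts are standard. We prove them because of the weaker smoothness.

\begin{proposition}\label{prop:basic}
Let $(\K,F)$ be a $\nu$-pair and let $x,u\in\interior\K$.
\begin{enumerate}[label=({\it\roman*})]
\item If $\norm{h}_x<1$, then $x+h\in\interior\K$.
\item If $y\in\K$, then $\norm{y}_x\leq-DF(x)y$. If $x\pm h\in\K$, then $\norm{h}_x\leq\nu$.
\item $\norm{\cdot}_x$ is an equivalent Hilbert norm on $V$.
\item If $\delta>0$ and $x-\delta u\in\partial\K$, then $F(x)\geq F(x+u)+\log(1+1/\delta)$.
\item If $F(u)=0$, then $G\leq t_u^m$ on $\K$, with equality only on the ray $\Re_+u$.
\end{enumerate}
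\end{proposition}
\begin{proof}
By \ref{B2}, on any line either $\varphi''$ vanishes identically, or it is positive and $(\varphi'')^{-1/2}$ is $1$-Lipschitz.

{\it(i)} If $\varphi''(0)<1$, then $\varphi''$, and hence $\varphi$, is bounded on the part of its domain that lies in $[0,1]$. By \ref{B1}, the segment $[x,x+h]$ does not reach $\partial\K$.

{\it(ii)} For $y\in\interior\K$, the convex function $F(x+sy)=F(x/s+y)-\nu\log s$ tends to $-\infty$ as $s\to\infty$, so $DF(x)y\leq0$. By continuity this holds for all $y\in\K$, and it holds at every interior point $x$. So if $\varphi(s)=F(x+sy)$ and $\norm{y}_x>0$, then
\[
-\varphi'(0)\geq\int_0^\infty\varphi''(s)\,ds\geq\int_0^\infty\big(\norm{y}_x^{-1}+s\big)^{-2}ds=\norm{y}_x .
\]
If $x\pm h\in\K$, we get $2\norm{h}_x\leq\norm{x+h}_x+\norm{x-h}_x\leq2\nu$.

{\it(iii)} By {\it(ii)}, $\norm{\cdot}_x$ is bounded near the origin. If $\norm{h}_x<1$, then $x\pm h\in\K$, so $2\norm{h}\leq\eta(x+h)+\eta(x-h)=2\eta(x)$.

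{\it(iv)} By {\it(ii)} and {\it(i)}, we have $-DF(x+su)u\geq\norm{u}_{x+su}\geq1/(s+\delta)$. Integrate over $[0,1]$.

{\it(v)} By {\it(ii)} and {\it(iii)}, $t_u$ is positive on $\K\setminus\{0\}$ and $F$ is strictly convex. So $u$ is the unique minimizer of $F$ on the hyperplane $\{t_u=1\}$, and the claim follows by homogeneity.
\end{proof}

\section{Gluing barriers}
\subsection{Barriers along chords}
Let $\K$ be a proper cone and let $t$ be a continuous linear functional that is positive on $\K\setminus\{0\}$. Let $F:\interior\K\to\Re$ satisfy $F(\lambda x)=F(x)-\nu\log\lambda$, and let $G=e^{-F/\theta}$. A \emph{chord function} is a function
\[
g(s)=G(x+sh),\qquad x\in\interior\K,\quad t(x)=1,\quad t(h)=0,
\]
defined on the open interval where $x+sh\in\interior\K$. When $g$ is $C^2$ we write
\[
a=g'/\sqrt{\nu},\qquad b=-g''.
\]
For real numbers $g>0$, $a$, $b$ with $a^2+gb\geq0$, define
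\[
\Psi(g,a,b)=\frac{2(a^2+gb)^{3/2}-3gab-2a^3}{g^2}.
\]
If $b\geq0$, then
\begin{equation}\label{eq:max}
\Psi(g,a,b)=\max_{\rho\geq0}\,\big(3b\rho-3a\rho^2-g\rho^3\big).
\end{equation}
Indeed, with $R=\sqrt{a^2+gb}$, the maximum is attained at $\rho=(R-a)/g$ and equals $(R-a)^2(2R+a)/g^2$, which expands to $\Psi(g,a,b)$.

The following criterion restates Hildebrand's description of logarithmically homogeneous barriers by a projective inequality \cite{H19}, in variables suited to gluing.

\begin{proposition}\label{prop:chord}
The function $F$ satisfies \ref{B2} if and only if every chord function is $C^2$, has a locally Lipschitz second derivative, and satisfies
\begin{equation}\label{eq:chord}
a^2+gb\geq0,\qquad b'\leq\kappa\,\Psi(g,a,b)\quad\text{almost everywhere.}
\end{equation}
In that case $N(x+sh,h)=\theta\,(b+a^2/g)$.
\end{proposition}
\begin{proof}
Condition \ref{B2} always holds on lines through the origin. The part of any other line inside $\interior\K$ has the form $\tau(r)(x+s(r)h)$, where $\tau$ is affine and positive, $s$ is a fractional linear diffeomorphism, $t(x)=1$ and $t(h)=0$. So the two smoothness requirements are equivalent, and null sets correspond to null sets. The almost everywhere inequalities have continuous right-hand sides, so they are equivalent to the same inequalities at all points where the third derivative exists.

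Let $f=-\theta\log g$. Consider a point $y=x+sh$ and put $e=h+(f'(s)/\nu)y$, so that the derivative of $F$ at $y$ in the direction $e$ is zero. Let $H$ and $C$ be the second and third derivatives in that direction. Here $C$ exists exactly when $f'''(s)$ does. By \eqref{eq:hom}, the second and third derivatives in the direction $e+\mu y$ are
\begin{equation}\label{eq:jets}
H+\nu\mu^2\qquad\text{and}\qquad C-6\mu H-2\nu\mu^3.
\end{equation}
Since $h$ may be replaced by $-h$, condition \ref{B2} says that along every chord we have $H\geq0$ and
\begin{equation}\label{eq:cubic}
C\leq\min_{\mu\in\Re}\Big(2(H+\nu\mu^2)^{3/2}+6\mu H+2\nu\mu^3\Big)=\frac{2\kappa}{\sqrt{\theta}}\,H^{3/2}.
\end{equation}
To evaluate the minimum, note that the derivative in $\mu$ is $6\sigma(\sigma+\nu\mu)$ with $\sigma=\sqrt{H+\nu\mu^2}$. It changes sign only at $\mu=-\sqrt{H/(\nu\theta)}$.

Taking $\mu=-f'/\nu$ in \eqref{eq:jets} gives $H=f''-f'^2/\nu$ and $C=f'''-6f'H/\nu-2f'^3/\nu^2$. We substitute
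\[
f'=-\frac{\theta\sqrt{\nu}\,a}{g},\qquad f''=\frac{\theta(gb+\nu a^2)}{g^2},\qquad f'''=\frac{\theta(g^2b'-3\sqrt{\nu}\,gab-2\nu^{3/2}a^3)}{g^3}
\]
and obtain
\[
H=\frac{\theta(a^2+gb)}{g^2},\qquad C=\frac{\theta\big(g^2b'+\kappa(3gab+2a^3)\big)}{g^3}.
\]
Hence $H\geq0$ and \eqref{eq:cubic} are equivalent to \eqref{eq:chord}. Finally, $N(y,h)=gH$.
\end{proof}

Chord functions also satisfy a second inequality, which uses the whole chord.

\begin{proposition}\label{prop:key}
Let $(\K,F)$ be a $\nu$-pair, let $F(u)=0$ and let $t=t_u$. Then every chord function satisfies
\begin{equation}\label{eq:key}
g\leq1,\qquad b\geq0,\qquad a^2\leq(1-g)\,b .
\end{equation}
In particular, $G$ is concave on $\K\cap\{t=1\}$.
\end{proposition}
\begin{proof}
We have $g\leq1$ by Proposition~\ref{prop:basic}{\it(v)}. The rest is trivial if $h=0$, so let $h\neq0$. The set $\K\cap\{t=1\}$ is bounded by Proposition~\ref{prop:basic}{\it(ii)}, so $g$ is defined on a bounded interval and tends to $0$ at both ends. Let $s_*$ be a maximizer of $g$. Then $a(s_*)=0$, and $b(s_*)>0$ because $N(x+s_*h,h)>0$ by \eqref{eq:N}.

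Let $(s_0,s_*]$ be the largest interval ending at $s_*$ on which $b>0$. Since $a'=-b/\sqrt{\nu}$, the function $a$ is positive and decreasing on $(s_0,s_*)$. There \eqref{eq:max} gives
\[
\Psi(g,a,b)\leq\max_{\rho}\,(3b\rho-3a\rho^2)=\frac{3b^2}{4a}.
\]
So the locally Lipschitz function $M=g+a^2/b$ satisfies, almost everywhere on $(s_0,s_*)$,
\[
M'=\sqrt{\nu}\,a-\frac{2a}{\sqrt{\nu}}-\frac{a^2b'}{b^2}\geq\kappa a-\frac34\,\kappa a\geq0 .
\]
Thus $M\leq M(s_*)=g(s_*)\leq1$, which is \eqref{eq:key} on $(s_0,s_*]$.

If $s_0$ belonged to the domain of $g$, we would have $b(s_0)=0$ and $a(s_0)>0$, which contradicts \eqref{eq:key} by continuity. So \eqref{eq:key} holds everywhere to the left of $s_*$. Replacing $h$ by $-h$ gives it on the right.
\end{proof}

\subsection{Extensions}
\begin{definition}\label{def:ext}
A $\nu$-pair $(\hat\K,\hat F)$ in $\hat V$ \emph{extends} a $\nu$-pair $(\K,F)$ in $V$ if $V$ is a closed subspace of $\hat V$ and there is a continuous linear projection $P$ of $\hat V$ onto $V$ such that
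\begin{enumerate}[label=\textup{(E\arabic*)}]
\item $\hat F=F$ on $V$, and $F\circ P\leq\hat F$ on $\hat V$;\label{E1}
\item if $x\in\hat\K$ and $Px\in\partial\K$, then $x=Px$;\label{E2}
\item $N(Px,Ph)\leq\hat N(x,h)$ for all $x\in\interior\hat\K$ and $h\in\hat V$.\label{E3}
\end{enumerate}
\end{definition}

By \ref{E1}, $\K=\hat\K\cap V=P\hat\K$ is both a section and a projection of $\hat\K$. For $u\in\interior\K$, the function $\hat F-F\circ P$ has a local minimum at $u$. Therefore
\begin{equation}\label{eq:proj}
D\hat F(u)=DF(u)\circ P,\qquad\norm{Ph}_u\leq\norm{h}_u .
\end{equation}
So $P$ is the orthogonal projection for $\norm{\cdot}_u$, and in particular it is unique. Composing projections shows that an extension of an extension is an extension.

The purpose of \ref{E2} and \ref{E3} is to control faces.

\begin{proposition}\label{prop:face}
Suppose that $(\hat\K,\hat F)$ extends $(\K,F)$, and let $\face$ be a proper face of $\hat\K$ with $\dim P\face\geq2$. Then $\face$ is a proper face of $\K$.
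\end{proposition}
\begin{proof}
It suffices to show that each nonzero $x\in\face$ lies in $V$. By \ref{E2} we have $Px\neq0$, so there is $y\in\face$ such that $Px$ and $Py$ are linearly independent. Put $z=x+y\in\partial\hat\K$ and $h=x-y$.

Suppose that $Pz\in\interior\K$. For $\varepsilon>0$, the point $z_\varepsilon=z+\varepsilon Pz$ is interior to $\hat\K$, and $z_\varepsilon\pm h\in\hat\K$. By \ref{E3} and Proposition~\ref{prop:basic}{\it(ii)},
\[
(1+\varepsilon)^{m-2}N(Pz,Ph)=N(Pz_\varepsilon,Ph)\leq\hat N(z_\varepsilon,h)\leq\nu^2\hat G(z_\varepsilon).
\]
The right-hand side tends to $0$ with $\varepsilon$, while $N(Pz,Ph)>0$ by \eqref{eq:N}. This contradiction shows that $Pz\in\partial\K$. Then $Px\in\partial\K$, and $x\in V$ by \ref{E2}.
\end{proof}

We now define the gluing. For $i=1,2$, let $(\K_i,F_i)$ be a $\nu$-pair in $V_i$, let $F_i(u_i)=0$, and let $t_i=t_{u_i}$. Put
\[
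V=\{(x_1,x_2)\in V_1\times V_2\mid t_1(x_1)=t_2(x_2)\}
\]
and write $t(x)$ for the common value. We regard $V_1$ and $V_2$ as subspaces of $V$ through the maps
\[
x_1\mapsto(x_1,t_1(x_1)u_2),\qquad x_2\mapsto(t_2(x_2)u_1,x_2).
\]
Then $u_1$ and $u_2$ become the same point $u$, and $P_ix=x_i$ is a projection onto $V_i$. Define
\begin{equation}\label{eq:glue}
G(x)=G_1(x_1)+G_2(x_2)-t(x)^m,\qquad \K=\{x\in V\mid x_1\in\K_1,\ x_2\in\K_2,\ G(x)\geq0\},
\end{equation}
and $F=-\theta\log G$.

\begin{proposition}\label{prop:glue}
$(\K,F)$ is a $\nu$-pair that extends both $(\K_1,F_1)$ and $(\K_2,F_2)$. Every proper face of $\K$ of dimension at least two is a proper face of $\K_1$ or of $\K_2$.
\end{proposition}
\begin{proof}
By Propositions~\ref{prop:basic} and~\ref{prop:key}, $\K\cap\{t=1\}$ is a closed bounded convex set on which $G$ is concave, and $\K$ is the cone over it. Proposition~\ref{prop:basic}{\it(v)} gives
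\begin{equation}\label{eq:dom}
G(x)\leq G_i(x_i),\qquad\text{with equality if and only if }x\in V_i .
\end{equation}
So if $G(x)>0$, then both $x_i$ are interior points and $x\in\interior\K$. Conversely, $G>0$ on $\interior\K$ by concavity, since $G(u)=1$. Thus $\K$ is proper, and $F$ is continuous and satisfies \ref{B1}. Condition \ref{B3} follows from the chain rule.

For \ref{B2} we use Proposition~\ref{prop:chord}. A chord function of $F$ has the form $g=g_1+g_2-1$, where $g_i$ is a chord function of $F_i$. Hence $a=a_1+a_2$ and $b=b_1+b_2\geq0$. Since $b_i'\leq\kappa\Psi(g_i,a_i,b_i)$ almost everywhere, it remains to prove that at each point
\begin{equation}\label{eq:super}
\Psi(g_1,a_1,b_1)+\Psi(g_2,a_2,b_2)\leq\Psi(g,a,b).
\end{equation}
Let $\psi_i(\rho)=3b_i\rho-3a_i\rho^2-g_i\rho^3$, and let $\rho_i$ maximize $\psi_i$ on $[0,\infty)$. By symmetry we may assume that $\rho_1\geq\rho_2$. The derivative of $\psi_2(\rho)+\rho^3$ is
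\[
3\big(b_2-2a_2\rho+(1-g_2)\rho^2\big),
\]
which is nonnegative by \eqref{eq:key}. Using \eqref{eq:max}, we conclude that
\[
\Psi(g,a,b)\geq\psi_1(\rho_1)+\psi_2(\rho_1)+\rho_1^3\geq\psi_1(\rho_1)+\psi_2(\rho_2)+\rho_2^3 .
\]
This implies \eqref{eq:super}, so $(\K,F)$ is a $\nu$-pair.

We check Definition~\ref{def:ext} for $i=1$. Conditions \ref{E1} and \ref{E2} follow from \eqref{eq:dom}. In \ref{E3} we may rescale $x$ and, by \eqref{eq:N}, add a multiple of $x$ to $h$. So we may assume that $t(x)=1$ and $t(h)=0$, and the claim becomes $b_1+a_1^2/g_1\leq b+a^2/g$. Since $g+(1-g_2)=g_1$, this follows from \eqref{eq:key} and the Cauchy--Schwarz inequality:
\[
|a_1|\leq|a|+|a_2|\leq\frac{|a|}{\sqrt g}\sqrt g+\sqrt{b_2}\sqrt{1-g_2}\leq\Big(\frac{a^2}{g}+b_2\Big)^{1/2}\sqrt{g_1}.
\]

Finally, a face of dimension at least two contains two distinct points with $t=1$. They differ in $x_1$ or in $x_2$, so Proposition~\ref{prop:face} applies to $P_1$ or to $P_2$.
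\end{proof}

\section{Main result}
We need two more constructions. The first lets us pass to the limit in an increasing family of extensions.

\begin{proposition}\label{prop:limit}
Let $I$ be a directed set with a least element $0$. For $i\in I$, let $(\K_i,F_i)$ be a $\nu$-pair in $V_i$, and suppose that $(\K_j,F_j)$ extends $(\K_i,F_i)$ whenever $j\geq i$. Fix $u\in\interior\K_0$, and let $V$ be the completion of $W=\bigcup_iV_i$ in the norm $\norm{\cdot}_u$. Then there is a $\nu$-pair $(\K,F)$ in $V$ such that
\begin{enumerate}[label=({\it\roman*})]
\item $(\K,F)$ extends every $(\K_i,F_i)$;
\item every proper face of $\K$ of dimension at least two is a proper face of some $\K_i$;
\item every linear bijection of $W$ that preserves $F$ extends to an element of $\Aut(\K,F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $P_i$ be the orthogonal projection of $V$ onto $V_i$. Then $P_ix\to x$ for all $x$, and by \eqref{eq:proj} the restriction of $P_i$ to $V_j$, $j\geq i$, is the projection of Definition~\ref{def:ext}. Define
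\[
\K=\{x\in V\mid P_ix\in\K_i\text{ for all }i\},\qquad F(x)=\sup_iF_i(P_ix).
\]
By \ref{E1}, the supremum is an increasing limit. The set $\K$ is a closed convex cone, and it contains the unit ball centered at $u$ by Proposition~\ref{prop:basic}{\it(i)}. For $x\in\K$ we have
\[
\norm{P_ix}_u\leq-DF_i(u)P_ix=-DF_0(u)P_0x,
\]
so $\K$ is proper. The function $F$ is convex, lower semicontinuous and logarithmically homogeneous.

We claim that $F$ is finite exactly on $\interior\K$. If $x\in\interior\K$, then $x-\delta u\in\K$ for some $\delta>0$. Each $F_i$ decreases in the directions of $\K_i$, so $F(x)\leq F_0(\delta u)$. Conversely, let $F(x)<\infty$, and define $\delta_i>0$ by $P_ix-\delta_iu\in\partial\K_i$. Proposition~\ref{prop:basic}{\it(iv)} gives
\[
\log(1+1/\delta_i)\leq F_i(P_ix)-F_i(P_ix+u)\leq F(x)-F_0(P_0x+u).
\]
So $\delta=\inf_i\delta_i$ is positive. As $x-\delta u\in\K$, the point $x$ is interior, which proves the claim. Lower semicontinuity now gives \ref{B1}. It also gives continuity, because a lower semicontinuous convex function on a Banach space is continuous in the interior of its domain.

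Next let $x\in\interior\K$ and $h\in V$. The functions $\varphi_i(s)=F_i(P_ix+sP_ih)$ converge pointwise to $\varphi(s)=F(x+sh)$. For $s$ in a compact subinterval of the domain of $\varphi$, we have $x+sh\pm\varepsilon h\in\K$ with a fixed $\varepsilon>0$. Hence $\varphi_i''\leq\nu^2/\varepsilon^2$ there, by Proposition~\ref{prop:basic}{\it(ii)}, and the $\varphi_i''$ are uniformly Lipschitz there, by \ref{B2}. By the Arzel\`a--Ascoli theorem, $\varphi_i\to\varphi$ locally uniformly together with two derivatives. The inequality
\[
|\varphi_i''(s)-\varphi_i''(r)|\leq2\int_r^s(\varphi_i'')^{3/2},\qquad r<s,
\]
passes to the limit and gives \ref{B2}. A pointwise limit of quadratic forms is a quadratic form, which gives \ref{B3}. So $(\K,F)$ is a $\nu$-pair.

{\it(i)} Condition \ref{E1} holds by construction. If $x\in\K$ and $P_ix\in\partial\K_i$, then $P_jx=P_ix$ for all $j\geq i$, which gives \ref{E2}. Condition \ref{E3} holds because $N(x,h)$ is the increasing limit of $N_i(P_ix,P_ih)$.

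{\it(ii)} If $\dim\face\geq2$, then $\dim P_i\face\geq2$ for some $i$, and Proposition~\ref{prop:face} applies.

{\it(iii)} Such a bijection $Q$ satisfies $\norm{Qh}_{Qu}=\norm{h}_u$. By Proposition~\ref{prop:basic}{\it(iii)}, it extends to a continuous linear bijection of $V$. It maps $W\cap\interior\K$, which is dense in $\K$, onto itself. So it preserves $\K$, and it preserves $F$ by continuity.
\end{proof}

The second construction makes prescribed points equivalent without destroying the automorphisms already present.

\begin{proposition}\label{prop:tree}
Let $(\K,F)$ be a $\nu$-pair in $V$, and let $S$ be a nonempty subset of $\{F=0\}$. There is an extension $(\hat\K,\hat F)$ of $(\K,F)$ such that
\begin{enumerate}[label=({\it\roman*})]
\item $S$ lies in a single orbit of $\Aut(\hat\K,\hat F)$;
\item every $Q\in\Aut(\K,F)$ with $QS=S$ extends to an element of $\Aut(\hat\K,\hat F)$;
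\item every proper face of $\hat\K$ of dimension at least two is the image of a proper face of $\K$ under an element of $\Aut(\hat\K,\hat F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Gamma$ be the group with one generator $[s]$ for each $s\in S$ and with the relations $[s]^2=1$ only. Its Cayley graph, in which $w$ is joined to each $w[s]$, is a tree. We call the elements of even length \emph{pieces} and those of odd length \emph{joints}. A set $A$ of pieces is \emph{connected} if any two of its elements are linked by a sequence in $A$ in which consecutive pieces are adjacent to a common joint.

We place a copy of $\K$ at each piece. For a finite nonempty connected set $A$, let
\[
V_A=\big\{(x_w)_{w\in A}\in V^A\ \big|\ t_s(x_w)=t_{s'}(x_{w'})\text{ whenever }w[s]=w'[s']\big\}.
\]
For a joint $j=w[s]$ with $w\in A$, put $t_j(x)=t_s(x_w)$, and let $d_A(j)$ be the number of pieces of $A$ adjacent to $j$. When all $x_w$ belong to $\K$, define
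\[
G_A(x)=\sum_{w\in A}G(x_w)-\sum_{j:\ d_A(j)\geq2}\big(d_A(j)-1\big)\,t_j(x)^m .
\]
Let $\K_A$ be the set of those $x$ for which $G_A(x)\geq0$, and let $F_A=-\theta\log G_A$.

For connected sets $A\subseteq B$, we embed $V_A$ in $V_B$ by filling in the missing coordinates in order of distance from $A$. The rule is $x_w=t_j(x)s$, where $j=w[s]$ is the first joint on the path from $w$ to $A$. These embeddings are compatible with composition, and we treat them as inclusions. For a joint $j=w[s]$, let $u_j$ be the vector $s\in V_{\{w\}}$. Since $t_s(s)=1$, this vector does not depend on which piece $w$ adjacent to $j$ is used.

We claim that $(\K_B,F_B)$ is a $\nu$-pair that extends $(\K_A,F_A)$ for every connected $A\subseteq B$, the projection being the restriction of tuples. We use induction on $|B|$, the case $|B|=1$ being trivial. Since $B$ can be built from $A$ by adding one piece at a time, we may assume that $B=A\cup\{w\}$ with $w\notin A$. Because the graph is a tree, exactly one joint $j=w[s]$ is adjacent to both $w$ and $A$. Write $j=w'[s']$ with $w'\in A$. By induction, $(\K_A,F_A)$ extends the copy of $(\K,F)$ at $w'$. So $F_A(u_j)=0$, and \eqref{eq:proj} gives $-DF_A(u_j)/\nu=t_j$. Moreover,
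\[
V_B=\{(x,x_w)\in V_A\times V\mid t_j(x)=t_s(x_w)\},\qquad G_B(x,x_w)=G_A(x)+G(x_w)-t_j(x)^m,
\]
and $G_B\leq G_A$ by Proposition~\ref{prop:basic}{\it(v)}. Comparing with \eqref{eq:glue}, we see that $(\K_B,F_B)$ is the gluing of $(\K_A,F_A)$ at $u_j$ with $(\K,F)$ at $s$. Proposition~\ref{prop:glue} proves the claim. It also shows inductively that each proper face of $\K_B$ of dimension at least two is a proper face of some $\K_{\{v\}}$, $v\in B$.

Let $(\hat\K,\hat F)$ be given by Proposition~\ref{prop:limit}, applied to the finite connected sets that contain the identity $1\in\Gamma$. We identify $V$ with $V_{\{1\}}$. The union $W$ contains every $V_A$.

For $\gamma\in\Gamma$ of even length, the rule $(\gamma x)_{\gamma w}=x_w$ maps $V_A$ onto $V_{\gamma A}$, respects the embeddings, and carries $F_A$ to $F_{\gamma A}$. By Proposition~\ref{prop:limit}{\it(iii)}, it defines an element of $\Aut(\hat\K,\hat F)$. This element sends $u_j$ to $u_{\gamma j}$ and $\K$ to $\K_{\{\gamma\}}$. For $s,s'\in S$, the choice $\gamma=[s'][s]$ sends $s=u_{[s]}$ to $s'=u_{[s']}$, which proves {\it(i)}. Statement {\it(iii)} follows from Proposition~\ref{prop:limit}{\it(ii)} and the description of the faces of $\K_B$.

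Finally, let $Q$ be as in {\it(ii)}. It permutes $S$, so it induces an automorphism $q$ of $\Gamma$ with $q[s]=[Qs]$. Since $t_{Qs}\circ Q=t_s$, the rule $(\hat Qx)_{qw}=Qx_w$ maps $V_A$ onto $V_{qA}$, respects the embeddings, and carries $F_A$ to $F_{qA}$. It therefore defines an element of $\Aut(\hat\K,\hat F)$ that agrees with $Q$ on $V_{\{1\}}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{theo:main}
Let $\nu\geq2$, and let $\{(\K_\lambda,F_\lambda)\}$ be any nonempty set of $\nu$-pairs. There is a $\nu$-pair $(\K,F)$ in a Hilbert space with the following properties.
\begin{enumerate}[label=({\it\roman*})]
\item $(\K,F)$ extends every $(\K_\lambda,F_\lambda)$. In particular, $\K_\lambda$ is a section and a projection of $\K$, and $F_\lambda$ is the restriction of $F$.
\item Every proper face of $\K$ of dimension at least two is the image of a proper face of some $\K_\lambda$ under an element of $\Aut(\K,F)$. In particular, $\K$ is strictly convex if all the $\K_\lambda$ are.
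\item $\Aut(\K,F)$ acts transitively on $\{F=0\}$. In particular, $\K$ is homogeneous.
\end{enumerate}
For countably many pairs in separable spaces, there is also a $\nu$-pair in a separable Hilbert space that satisfies {\it(i)} and {\it(ii)} and for which $\Aut(\K,F)$ has a dense orbit in $\{F=0\}$.
\end{theorem}
\begin{proof}
Well-order the given pairs and glue them one at a time, using Proposition~\ref{prop:glue} at successor steps and Proposition~\ref{prop:limit} at limit steps. This gives a $\nu$-pair $(\K^0,F^0)$ that extends all of them. Each of its proper faces of dimension at least two is a proper face of some $\K_\lambda$.

We define $\nu$-pairs $(\K^\alpha,F^\alpha)$ in spaces $V^\alpha$ for all ordinals $\alpha\leq\omega_1$, where $\omega_1$ is the first uncountable ordinal. To pass from $\alpha$ to $\alpha+1$ we apply Proposition~\ref{prop:tree} with $S=\{F^\alpha=0\}$. At limit ordinals we apply Proposition~\ref{prop:limit}. Each pair extends all the earlier ones, so $(\K,F)=(\K^{\omega_1},F^{\omega_1})$ satisfies {\it(i)}.

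Every element of $\Aut(\K^\alpha,F^\alpha)$ extends to an element of $\Aut(\K,F)$. This follows by transfinite recursion, using Proposition~\ref{prop:tree}{\it(ii)} at successor steps and Proposition~\ref{prop:limit}{\it(iii)} at limit steps. Statement {\it(ii)} then follows by transfinite induction from Propositions~\ref{prop:tree}{\it(iii)} and~\ref{prop:limit}{\it(ii)}.

Any sequence in $\bigcup_{\alpha<\omega_1}V^\alpha$ lies in a single $V^\alpha$ with $\alpha<\omega_1$. So this union is complete, and it equals $V^{\omega_1}$. Hence any two points of $\{F=0\}$ belong to $\{F^\alpha=0\}$ for some $\alpha<\omega_1$. By Proposition~\ref{prop:tree}{\it(i)}, an element of $\Aut(\K^{\alpha+1},F^{\alpha+1})$ maps one to the other, and it extends to an element of $\Aut(\K,F)$. This proves {\it(iii)}.

In the separable case, $V^0$ is separable and we take only countably many steps. Along with $(\K^n,F^n)$ we construct a countable subgroup $\Lambda_n$ of $\Aut(\K^n,F^n)$, starting with the trivial group. Choose a countable dense $\Lambda_n$-invariant subset $S_n$ of $\{F^n=0\}$ that contains the earlier sets $S_k$. Proposition~\ref{prop:tree} with $S=S_n$ gives $(\K^{n+1},F^{n+1})$, and $V^{n+1}$ is separable because the tree is countable. Let $\Lambda_{n+1}$ be a countable group that contains an extension of each element of $\Lambda_n$ and has $S_n$ inside one orbit. Finally, apply Proposition~\ref{prop:limit} to this sequence. All elements of all the $\Lambda_n$ extend to the limit, so the dense subset $\bigcup_nS_n$ of $\{F=0\}$ lies in one orbit.
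\end{proof}

We finish with the consequences for optimal barriers and for the $p$-cones. Let $\vartheta(\K)$ be the infimum of the numbers $\nu\geq2$ for which $\K$ has a $\nu$-barrier. Every proper cone in $\Re^n$, $n\geq2$, has an $n$-barrier \cite{H14,F15}, so Theorem~\ref{theo:main} applies to it.

\begin{theorem}\label{theo:cons}
The following statements hold, where the homogeneous cones lie in Hilbert spaces.
\begin{enumerate}[label=({\it\roman*})]
\item For each real $\nu\geq2$ there is a homogeneous cone $\mathcal U_\nu$ such that a finite-dimensional proper cone $\K$ satisfies $\vartheta(\K)\leq\nu$ if and only if it is isomorphic to a section of $\mathcal U_\nu$.
\item Every finite-dimensional proper cone $\K$ is a section and a projection of a homogeneous cone $\hat\K$ with $\vartheta(\hat\K)=\vartheta(\K)$, which is strictly convex if $\K$ is.
\item For each $\varepsilon>0$ there is a strictly convex homogeneous cone $\hat\K$ with $2<\vartheta(\hat\K)\leq2+\varepsilon$.
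\item For $1<p<\infty$, $p\neq2$ and $n\geq3$, the cone $\SOC{p}{n}$ is a section and a projection of a strictly convex homogeneous cone $\hat\K$ that is not a Lorentz cone and satisfies
\[
(n-1)^{|1/2-1/p|}\leq\vartheta(\hat\K)=\vartheta(\SOC{p}{n})\leq n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $\vartheta(\K)$ is attained in finite dimension. Take $\nu_k$-barriers $F_k$ with $\nu_k\to\vartheta(\K)$ and $F_k(u)=0$ at a fixed interior point $u$. If $\alpha>0$ and both $x-\alpha u$ and $\beta u-x$ belong to $\K$, then $-\nu_k\log\beta\leq F_k(x)\leq-\nu_k\log\alpha$. So a subsequence of these convex functions converges locally uniformly on $\interior\K$. The inequality in Proposition~\ref{prop:basic}{\it(iv)} passes to the limit and gives \ref{B1}. Conditions \ref{B2} and \ref{B3} follow from the Arzel\`a--Ascoli argument in Proposition~\ref{prop:limit}. Multiplying the limit by a constant, we see that $\K$ has a $\nu$-barrier for every $\nu\geq\vartheta(\K)$.

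{\it(i)} Apply Theorem~\ref{theo:main} to the set of all $\nu$-pairs in the spaces $\Re^n$. The resulting cone $\mathcal U_\nu$ has all their cones as sections. Conversely, each of its sections inherits a $\nu$-barrier.

{\it(ii)} Apply Theorem~\ref{theo:main} to an optimal barrier on $\K$. Then $\vartheta(\hat\K)\leq\vartheta(\K)$, and restricting barriers to $\K$ gives the reverse inequality.

{\it(iii)} When $\nu=2$ we have $\kappa=0$, and \eqref{eq:chord} for $h$ and $-h$ gives $g'''=0$. Then $G(u+h)=1-\norm{h}_u^2/2$ on $\K\cap\{t_u=1\}$. So only Lorentz cones have $2$-barriers.

Now let $\nu=2+\varepsilon$. Glue two copies of $\Re^2_+$, each with the $\nu$-barrier $-\theta\log x-\log y$, at the point $(1,1)$. By Proposition~\ref{prop:glue}, the result is a strictly convex cone in $\Re^3$ with a $\nu$-barrier. Its base is
\[
\{(s_1,s_2)\in[-1,1/\theta]^2\mid g(s_1)+g(s_2)\geq1\},\qquad g(s)=(1+s)(1-\theta s)^{1/\theta}.
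\]
On the boundary near $(1/\theta,0)$, the quantity $1/\theta-s_1$ is comparable to $|s_2|^{2\theta}$. Since $\theta>1$, the base is not an ellipse. As the infimum is attained, this cone has $2<\vartheta\leq\nu$, and we apply {\it(ii)} to it.

{\it(iv)} The cone $\SOC{p}{n}$ is strictly convex, so we may take $\hat\K$ from {\it(ii)}. Sections of Lorentz cones are Lorentz cones, and $\SOC{p}{n}$ is not isomorphic to $\SOC{2}{n}$ \cite{GT14}. Hence $\hat\K$ is not a Lorentz cone.

The lower bound is the standard ellipsoid estimate, see Section~4 of \cite{BCLL18}. Given a $\nu$-barrier on $\SOC{p}{n}$, let $u=(1,0)$ and $d=n-1$. Proposition~\ref{prop:basic} gives $\norm{y}_p\leq\norm{(0,y)}_u\leq\nu\norm{y}_p$. Averaging $\norm{(0,y)}_u^2$ over $y\in\{-1,1\}^d$ and using the parallelogram law, we get $d\leq\nu^2d^{2/p}$ and $d^{2/p}\leq\nu^2d$. Thus $\nu\geq d^{|1/2-1/p|}$.
\end{proof}

\end{document}
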